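# Exact Identifiability from Internal Auxiliaries in Arbitrary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources that are observed and also enter the mixing can help to identify the remaining sources. The available guarantee, due to Kim et al. [2026], recovers groups that are independent given all observed sources. It assumes volume-preserving mixing and a match between true and learned groups. We determine exactly what observed sources identify in an arbitrary causal graph, where they may be causes, mediators or colliders. The answer is a set $D(i)$ for each unobserved source $i$, computable in cubic time. A learned representation factorizes over a graph that is no more complex than the true one around the conditioning sources if and only if, up to a permutation, its $i$th coordinate depends only on the sources in $D(i)$. The result needs no volume preservation, block matching or conditionally independent groups, and it allows observed but unselected sources. We keep the assumption that the reparameterization does not depend on the conditioning sources. Our variability condition is of completeness type. It holds for generic smooth mechanisms and cannot be replaced by linear independence at finitely many values.

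## 1 INTRODUCTION

Causal representation learning seeks the variables that generated a set of observations. Under nonlinear mixing, independence alone does not determine them [Hyvärinen and Pajunen, 1999]. The usual remedy is an auxiliary variable that changes their distribution [Hyvärinen et al., 2019, Khemakhem et al., 2020].

Kim et al. [2026] study *internal* auxiliaries: measured sources that belong to the causal system and enter the mixing. From the observed sources $O$ they select a conditioning set $C$ that splits the other sources into independent groups. Their Proposition 1 identifies these groups when $O=C$. Besides a rank condition, it assumes volume preservation, block matching and a reparameterization that does not depend on the conditioning sources. They leave open the case $O\ne C$, and they ask for graphical conditions for recovery when the sources form a single dependent group.

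Both cases arise easily. Conditioning on an observed collider merges the groups of its parents, and no conditioning separates two adjacent sources. Yet an observed collider carries information about its parents, which a theory based on independent groups cannot use.

We make three contributions.

1. For every causal graph and every nonempty $C\subseteq O$, we give a necessary and sufficient description of the reparameterizations that respect the structure around $C$ (Theorem 1).
2. We derive a polynomial-time rule that lists exactly the identifiable subvectors of the sources (Corollary 1).
3. We show that our variability condition is generic, and that a condition on infinitely many values is unavoidable for this conclusion (Propositions 1 and 2).

## 2 RELATED WORK

**Auxiliaries and Independent Subspaces** Rank conditions on scores and Hessians identify conditionally independent components [Hyvärinen et al., 2019] and subspaces [Setlur et al., 2020, Zheng and Zhang, 2023]. Kim et al. [2026], the closest work, adapt this argument to internal auxiliaries. Lachapelle et al. [2024] derive partial disentanglement from sparse dependence on auxiliaries and past states, given which the sources are independent.

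**Dependent Sources** With an external domain index, Zhang et al. [2024] recover the latent Markov network, and each source up to certain neighbors in it. Their bound is vacuous when that network is complete. Ng et al. [2025] obtain finer results for additive Gaussian and heteroscedastic noise. Jin and Syrgkanis [2023] exhibit an unavoidable ambiguity and show that it is the only one for linear models and for single-node interventions. Li et al. [2024] give sufficient graphical criteria for heterogeneous domains. In these works the variation comes from outside the graph. We allow the auxiliaries to be any nodes of the graph, with nonparametric mechanisms, and we prove a matching converse.

**Imsets and Completeness** Our criterion uses the standard imset [Studený, 2005] and the characteristic imset [Studený et al., 2010]. Draisma and Zwiernik [2015] determine the linear maps that preserve a whole Gaussian graphical model and use imsets to compute them. Theorem 1 is a nonlinear analogue for one partially observed distribution. Intersecting identified blocks is an idea found in Yao et al. [2024], and relabeling along a nonzero diagonal of the Jacobian is used by Zhang et al. [2024], among others. Completeness conditions come from nonparametric instrumental regression [Newey and Powell, 2003], where their genericity has also been studied [Andrews, 2017].

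## 3 PRELIMINARIES AND PROBLEM FORMULATION

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $V=[n]$, $\mathbf s\in\mathbb R^n$ | all sources |
| $O$, $\mathbf o=\mathbf s_O$ | observed sources |
| $U=V\setminus O$, $\mathbf z=\mathbf s_U$ | unobserved sources |
| $\emptyset\ne C\subseteq O$, $C^-=V\setminus C$ | conditioning sources and their complement |
| $\mathbf o_n=\mathbf s_{O\setminus C}$ | observed but unselected sources |
| $\mathrm{pa}(v)$, $\mathrm{ch}(v)$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ | parents, children, family |

**Data Generating Process** Let $\mathcal G$ be a directed acyclic graph (DAG) on $V$. The data follow

$$\mathbf x=g(\mathbf s),\qquad p(\mathbf s)=\prod_{v\in V}p_v(s_v\mid \mathbf s_{\mathrm{pa}(v)}),$$

where the mechanisms $p_v$ are continuous and positive, and $g:\mathbb R^n\to\mathbb R^m$ is a $C^1$ embedding.

A learned model consists of a $C^1$ embedding $\hat g$ with the same image and a source density $\hat p$ that gives the same law of $\mathbf x$. Thus $H=\hat g^{-1}\circ g$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and $\hat p$ is the density of $\hat{\mathbf s}=H(\mathbf s)$. A density is *Markov* to a DAG if it factorizes over it almost everywhere.

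**Assumption 1 (Invariance).** $H(\mathbf s)=(\mathbf o,\hat{\mathbf z})$ with $\hat{\mathbf z}=h(\mathbf z,\mathbf o_n)$.

For $C=O$, this is the preservation of observed coordinates and the conditioning-independent reparameterization of Kim et al. [2026]. For $C\ne O$, the dependence on $\mathbf o_n$ is unrestricted.

### 3.1 LEVERAGING FAMILIES AND PARENT SETS

Define the *weight* of $S\subseteq V$ by

$$c_{\mathcal G}(S)=\#\{v:\mathrm{fa}(v)=S\}-\#\{v:\mathrm{pa}(v)=S\}.$$

Up to sign and two fixed terms, this is the standard imset. It is the exponent of the marginal $p_S$ in $p=\prod_v p_{\mathrm{fa}(v)}/p_{\mathrm{pa}(v)}$.

**Definition 1 (Anchored sets).** *A set is anchored if it meets $C$ and has nonzero weight. For $i\in U$, let $D(i)$ be the intersection of $C^-$ with all anchored sets that contain $i$. A source is exposed if its family meets $C$.*

### 3.2 PROBLEM FORMULATION

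Every density is Markov to a complete DAG, so the learned graph must be restricted. We restrict only its complexity around $C$, measured by the *cost*

$$\kappa_{\mathcal G}(\lambda)=\sum_{j\in C}\sum_{S\ni j}c_{\mathcal G}(S)\lambda^{|S|}=\sum_{j\in C}\Big[\lambda^{|\mathrm{fa}(j)|}+(\lambda-1)\sum_{v\in\mathrm{ch}(j)}\lambda^{|\mathrm{pa}(v)|}\Big].$$

If every source had $\lambda$ states, this would measure the size of the probability tables that involve the conditioning sources. Costs are compared as $\lambda\to\infty$.

A learned model is *admissible* if it satisfies Assumption 1 and $\hat p$ is Markov to a DAG that costs no more than $\mathcal G$. This includes models that use the true graph, and models that get only the mechanisms of the exposed sources right. Our goal is to describe all admissible models.

**Variability** Fix $j\in C$, and write $t=s_j$ and $\mathbf y=\mathbf s_{V\setminus j}$. Then

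$$p(t,\mathbf y)=w_t(\mathbf y)\,b(\mathbf y),$$

where $w_t$ is the product of the mechanisms of $j$ and its children, and $b$ is the product of the others. A *profile* is a function of the same form as $w_t$:

$$w(\mathbf y)=a(\mathbf y_{\mathrm{pa}(j)})\prod_{v\in\mathrm{ch}(j)}k_v(y_v\mid\mathbf y_{\mathrm{pa}(v)\setminus j}),\qquad\int wb<\infty.$$

Here $a$ and the conditional densities $k_v$ are continuous and positive. Note that $w_t$ is a profile for almost every $t$.

A *bounded tilt* of $w$ replaces $a$ by $ae^{\theta_j}$ and each $k_v$ by $k_ve^{\theta_v}/\int k_ve^{\theta_v}dy_v$. Each $\theta_v$ is a bounded continuous function of $\mathbf y_{\mathrm{fa}(v)\setminus j}$. We write $w^{\otimes2}(\mathbf y,\mathbf y')=w(\mathbf y)w(\mathbf y')$.

**Assumption 2 (Pair completeness).** For each $j\in C$ there is a profile $w^\circ$ with the following property. Let $\mu_1,\mu_2$ be measures for which $(w^\circ)^{\otimes2}$ is integrable. If

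$$\int w^{\otimes2}\,d\mu_1=\int w^{\otimes2}\,d\mu_2<\infty\tag{1}$$

holds for $w=w_t$ and almost every $t$, then it holds for every bounded tilt $w$ of $w^\circ$.

In words, as $s_j$ varies, its mechanisms obey no quadratic relation other than those forced by the graph. The assumption says nothing about the mechanisms of unexposed sources.

## 4 PROPOSED FRAMEWORK

We state the characterization (Sec. 4.1), turn it into a graphical rule (Sec. 4.2), and examine Assumption 2 (Sec. 4.3). Proofs are in App. B.

### 4.1 IDENTIFIABILITY FOR ARBITRARY GRAPHS

**Theorem 1 (Exact identifiability).** *Let $\mathcal G$ be any DAG, let $\emptyset\neq C\subseteq O$, and suppose that Assumptions 1 and 2 hold. Every DAG to which $\hat p$ is Markov costs at least as much as $\mathcal G$, and the following are equivalent.*

*(a) The learned model is admissible.*

*(b) After a permutation of $\hat{\mathbf z}$, $\hat p$ is Markov to a DAG $\hat{\mathcal G}$ with $c_{\hat{\mathcal G}}(S)=c_{\mathcal G}(S)$ for every $S$ that meets $C$.*

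*(c) After a permutation of $\hat{\mathbf z}$, each $\hat z_i$ is a function of $\mathbf s_{D(i)}$ alone.*

*Under (a), one permutation serves for both (b) and (c), and $\hat{\mathcal G}$ can be taken to be the learned graph, relabeled.*

*Under (c), the permuted $\hat p$ is Markov to $\mathcal G$ itself if all sources are exposed. More generally, this holds if every unexposed source is a root that the permuted $H$ leaves unchanged.*

In particular, (c) holds for every learned model that satisfies Assumption 1 and uses the true graph. If the graph is unknown, minimizing the cost gives the same guarantee.

The proof does not differentiate the likelihood. Each conditional independence in the learned graph is a quadratic identity in $w_t$, so by Assumption 2 it survives changes of the mechanisms. Localized changes then give inequalities between true and learned weights, and the cost forces equality.

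**Remark 1 (Connection with the block result).** For the coarser conclusion of Kim et al. [2026], their own rank condition suffices even when $O\ne C$. Keep the hypotheses of their Proposition 1, with $H(\mathbf s)=(\mathbf o,r^{-1}(\mathbf z))$, and delete both $O=C$ and block matching. Since $|\det Dr|=1$, marginalizing $\mathbf o_n$ gives $p(\mathbf z\mid\mathbf o_C)=\hat p(\hat{\mathbf z}\mid\mathbf o_C)$. From this identity their proof shows that, at each point, each true block has a nonzero derivative in at most one learned block. Since $Dr$ is invertible, this defines a surjection from true blocks to learned blocks. The numbers of blocks agree, so it is a bijection. It is locally constant, and hence constant.

### 4.2 GRAPH-GUIDED COMPUTATION

Call $\mathbf z_A$ *identifiable* if, in every admissible model, some $|A|$ learned coordinates are an invertible function of $\mathbf z_A$.

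**Corollary 1.** *Under Assumption 2, $\mathbf z_A$ is identifiable if and only if $D(i)\subseteq A$ for all $i\in A$. The criterion is unchanged if both mixings are required to be volume-preserving. If all sources are exposed, it is also unchanged when the learned graph is required to be $\mathcal G$.*

For $C=O$, the finest identifiable partition therefore consists of the connected components of the graph that joins each $i$ to the members of $D(i)$.

**Algorithm 1: Computing the remaining entanglement**

> **Input:** DAG $\mathcal G$, sets $C\subseteq O$
>
> 1. List the $n$ families with weight $+1$ and the $n$ parent sets with weight $-1$.
> 2. Add the weights of equal sets.
> 3. Keep the sets that meet $C$ and have nonzero weight.
> 4. For each $i\in U$, intersect $C^-$ with the kept sets that contain $i$.
>
> **Output:** $(D(i))_{i\in U}$

This takes $O(n^3)$ time. Enlarging $C$ can only shrink $D(i)$. No search over conditioning subsets is needed: $C$ should contain every observed source for which the assumptions are credible, including colliders.

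**Example** The Flow system of Kim et al. [2026] has the graph $o_1\to z_1\to o_2\leftarrow z_2$. Take $C=O$. The family $\{o_1\}$ cancels the parent set of $z_1$, and the anchored sets are $\{o_1,z_1\}$ and $\{z_1,z_2,o_2\}$. Hence $D(z_1)=\{z_1\}$ and $D(z_2)=\{z_1,z_2\}$.

### 4.3 THE VARIABILITY CONDITION

Let $C_b^\infty$ be the Fréchet space of smooth functions that are bounded together with each of their derivatives.

**Proposition 1 (Genericity).** *For each exposed $v\notin C$, fix a continuous positive conditional density $\rho_v$ of $s_v$ given its parents outside $C$. For $v\in C$, fix a continuous positive density $\rho_v(s_v)$. For exposed $v$, let*

$$p_v=\rho_ve^{f_v}\Big/\int\rho_ve^{f_v}\,ds_v,\qquad f_v\in C_b^\infty(\mathbb R^{\mathrm{fa}(v)}),$$

*and let the other mechanisms be arbitrary. Then Assumption 2 holds for a dense $G_\delta$ set of tuples $(f_v)$.*

The next result concerns the graph $z_1\to z_2\leftarrow o$, for which $D(z_1)=\{z_1\}$.

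**Proposition 2 (Finitely many values do not suffice).** *Fix a smooth positive density of $z_1$ and distinct values $t_1,\dots,t_M$. Let $k_1,\dots,k_M$ be smooth positive conditional densities of $z_2$ given $z_1$ that are linearly independent at some $z_1=a_0$. There is a model with $p(z_2\mid z_1,o=t_e)=k_e$ for all $e$, and a smooth volume-preserving $H$ satisfying Assumption 1, such that $\hat p$ is Markov to $\mathcal G$ but no learned coordinate is a function of $z_1$ alone.*

## 5 EVALUATION ON EXAMPLE GRAPHS

In each graph of Table 2, the unobserved sources form one dependent group given all of $O$. Proposition 1 of Kim et al. [2026] therefore separates none of them.

Table 2: Consequences of Theorem 1.

| Graph | $C$ | Individually identifiable |
|---|---|---|
| $o_1\to z_1\to o_2$ and $o_1\to z_2\to o_2$ | $\{o_1\}$ | $z_1,z_2$ |
| $o_1\to z_1\to o_2\leftarrow z_2$ | $O$ | $z_1$ |
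| $z_1\to z_2\leftarrow o$ | $O$ | $z_1$ |
| $o_1\to z_i$ for $i\le q$; $z_i\to z_q$ for $i<q$; $z_q\to o_2$; $q\ge3$ | $O$ | $z_1,\dots,z_q$ |

The first row is the collider example that Kim et al. treat only empirically. Both sources are identified even though $h$ is allowed to depend on $o_2$.

In the last row, no choice of conditioning set splits the sources. Their Markov network given $\mathbf o$ is complete, so the bound of Zhang et al. [2024] also permits arbitrary mixing. Nevertheless, two observed scalars identify all $q$ sources.

## 6 CONCLUSION

What internal auxiliaries identify is determined by the families and parent sets that contain them and do not cancel. The characterization holds in every DAG, covers unselected sources, and applies when the unobserved sources form a single dependent group. Volume preservation does not improve it. Finite-sample guarantees remain open, as does the exact additional value of knowing the graph away from $C$.

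## A DISCUSSION

**The Role of Invariance** Assumption 1 cannot simply be removed. In a smooth model with graph $z_1\leftarrow o\to z_2$, transform each $z_i$ to a standard Gaussian using its conditional distribution function given $o$, and rotate the pair. The result mixes the sources and is Markov to the same graph.

**Knowledge of the Whole Graph** The guarantee (c) holds for every DAG when the learner uses the true graph. Its optimality for every DAG refers to admissible models, which may add edges away from $C$. If unexposed sources exist, forbidding those edges can identify more.

For example, take the Flow graph with $C=O$ and require $\hat{\mathcal G}=\mathcal G$. By (b), the permutation is the identity. Hence $\hat z_1$ is an invertible function of $z_1$, and $\hat z_2$ is strictly monotone in $z_2$, say increasing. The graph gives $z_1\perp z_2$ and $\hat z_1\perp\hat z_2$, so the marginal distribution functions satisfy $\hat F_2(\hat z_2)=F_2(z_2)$. Thus $z_2$ is identified too. We do not characterize such additional gains in general.

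## B THEORETICAL ANALYSIS

Write $c=c_{\mathcal G}$ and $\hat c=c_{\hat{\mathcal G}}$. Hats on $\mathrm{pa}$ and $\mathrm{fa}$ refer to $\hat{\mathcal G}$.

### B.1 Headed sets and matched sets

A set $T$ is *headed* in a DAG if $T\subseteq\mathrm{fa}(v)$ for some $v\in T$, called its head. By acyclicity there is at most one head. Hence

$$\chi(T):=\sum_{S\supseteq T}c(S)=\#\{v\in T:T\subseteq\mathrm{fa}(v)\}\tag{2}$$

is the indicator that $T$ is headed in $\mathcal G$. Define $\hat\chi$ in the same way for $\hat{\mathcal G}$.

Let $E_S=\mathrm{span}\{ds_i:i\in S\}$ and $\hat E_S(\mathbf s)=\mathrm{span}\{dH_i(\mathbf s):i\in S\}$. Both have dimension $|S|$. Call $S$ *matched* if $E_S=\hat E_S(\mathbf s)$ for all $\mathbf s$. Equivalently, $\hat{\mathbf s}_S$ depends only on $\mathbf s_S$. In that case each of these vectors is a function of the other.

Matched sets are closed under unions and intersections. They include $V$, $C^-$ and all subsets of $O$. Let $\bar S$ be the smallest matched set that contains $S$.

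In B.2–B.4, suppose that $\hat p$ is Markov to $\hat{\mathcal G}$. Some term in the expansion of $\det DH(0)$ is nonzero. Its permutation fixes $O$, since $H_j=s_j$ for $j\in O$. Relabel $\hat{\mathbf z}$ and $\hat{\mathcal G}$ accordingly. This leaves the cost unchanged and gives

$$\partial_iH_i(0)\ne0\quad\text{for all }i.\tag{3}$$

If $E_S=\hat E_T(\mathbf s)$ for all $\mathbf s$, then (3) gives $T\subseteq S$. So $T=S$, and $S$ is matched.

Fix $j\in C$ and a topological order of $\hat{\mathcal G}$. Let $A_v$ be the initial segment that ends with $v$.

### B.2 Changing the mechanisms

By Assumption 1, $H$ fixes $s_j$ and acts on $\mathbf y$ by a diffeomorphism that does not depend on $s_j$. For a profile $w$, let $m_w$ be the density of the image of $wb\,d\mathbf y$ under this diffeomorphism.

For $B\ni j$, let $m_w^B$ be the marginal of $m_w$ on $B\setminus j$. For $B\not\ni j$, put $m_w^B=\hat p_B\int wb$. These functions are positive and finite almost everywhere.

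We use the alternating differences familiar from the Hammersley–Clifford theorem [Lauritzen, 1996]:

$$\Delta_TF(x,x')=\sum_{R\subseteq T\setminus j}(-1)^{|R|}F(x^R).$$

Here $x^R$ is $x$ with its coordinates in $R$ replaced by those of $x'$.

**Lemma 1.** *Let $T\ni j$ not be headed in $\hat{\mathcal G}$, and let $A$ be the initial segment that ends with the last element of $T$. For any profiles $w,w'$, the function $F=\log(m_{w'}^A/m_w^A)$ satisfies $\Delta_TF=0$ almost everywhere.*

*Proof.* We first show that every profile $w$ satisfies

$$m_w^{A_v}\,m_w^{\widehat{\mathrm{pa}}(v)}=m_w^{A_v\setminus v}\,m_w^{\widehat{\mathrm{fa}}(v)}\quad\text{a.e.},\tag{4}$$

for every $v$ at or after $j$.

Since $m_{w_t}=\hat p(t,\cdot)$, the Markov property and Fubini's theorem show that, for almost every point $x$, (4) holds at $x$ with finite values for almost every $w_t$. For fixed $x$, each $m_w^B(x)$ is the integral of $w$ against a measure that does not depend on $w$. Thus (4) at $x$ has the form (1), with product measures $\mu_1,\mu_2$. For almost every $x$, both sides are finite at $w^\circ$. Assumption 2 now gives (4) for all bounded tilts of $w^\circ$.

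Let $w=a\prod k_v$ be any profile, and write $w^\circ=a^\circ\prod k_v^\circ$. Let $w^N$ be the tilt of $w^\circ$ by the functions $\log(a/a^\circ)$ and $\log(k_v/k_v^\circ)$, each clipped to $[-N,N]$. Before normalization, its factors are dominated by $a+a^\circ$ and $k_v+k_v^\circ$. So the normalizers tend to one, and $w^N\to w$ pointwise.

Moreover, $\int wb$ is the mean of $a$ in the Bayesian network $b\prod k_v$ on $V\setminus j$. The law of $\mathbf y_{\mathrm{pa}(j)}$ in this network does not depend on the $k_v$, since no child of $j$ is an ancestor of $j$. Dominated convergence gives $\int w^Nb\to\int wb$. By Scheffé's lemma, $w^Nb\to wb$ in $L^1$. All marginals then converge in $L^1$, and almost everywhere along a subsequence. This proves (4).

Chaining (4) gives

$$m_w^A=m_w^{A_j\setminus j}\prod_{v\in A,\ v\text{ at or after }j}m_w^{\widehat{\mathrm{fa}}(v)}\big/m_w^{\widehat{\mathrm{pa}}(v)}.$$

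The first factor depends on $w$ only through a constant, and the factors with $j\notin\widehat{\mathrm{fa}}(v)$ do not depend on $w$. So $F$ is a sum of functions of the coordinates in $\widehat{\mathrm{fa}}(v)\setminus j$, over $v\in A$ with $j\in\widehat{\mathrm{fa}}(v)$.

None of these families contains $T$, for otherwise $v$ would be the last element of $T$ and hence its head. Each summand therefore omits a coordinate in $T\setminus j$, and $\Delta_T$ annihilates it. □

Let $\varphi$ be the standard Gaussian density and put $w_*=\prod_{v\in\mathrm{ch}(j)}\varphi(y_v)$. Let $\mathbb E_*$ denote expectation under the probability density $w_*b$.

Suppose that $S\supsetneq\{j\}$ is headed in $\mathcal G$, with head $v$. A *test function* for $S$ is a continuous, compactly supported $\psi(\mathbf y_{S\setminus j})$ with $|\psi|<1$ that also satisfies $\int\psi\,\varphi(y_v)\,dy_v=0$ if $v\ne j$.

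Then $w_*(1+\psi)$ is a profile: absorb $1+\psi$ into $a$ if $v=j$, and into $k_v$ otherwise. For $T$ and $A$ as in Lemma 1, we obtain

$$\Delta_T\log\big(1+\mathbb E_*[\psi\mid\hat{\mathbf s}_{A\setminus j}]\big)=0\quad\text{a.e.}\tag{5}$$

### B.3 Comparing the two graphs

Let $N(T)$ be the set of all $i$ such that $\partial_iH_l\not\equiv0$ for some $l\in T$. By (3),

$$T\subseteq N(T)\subseteq\bar T,$$

and $N(T)=T$ exactly when $T$ is matched.

**Lemma 2.** *If $j\in T$ and $N(T)$ is headed in $\mathcal G$, then $T$ is headed in $\hat{\mathcal G}$.*

*Proof.* Suppose that $T$ is not headed, so that $T\ne\{j\}$. Let $S=N(T)$ have head $v$, and let $\psi$ be a test function for $S$.

The vector $\hat{\mathbf s}_{T\setminus j}$ is a continuous function of $\mathbf y_{S\setminus j}$. Its coordinates are therefore bounded by some $L$ on the support of $\psi$. Hence the logarithm in (5) vanishes wherever a coordinate in $T\setminus j$ exceeds $L$.

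Choose $x'$ with all these coordinates greater than $L$. Only the term $R=\emptyset$ remains in (5), so $\mathbb E_*[\psi\mid\hat{\mathbf s}_{A\setminus j}]=0$ almost everywhere.

If $v=j$, a nonzero $\psi\ge0$ gives a contradiction. Otherwise, we have $\mathbb E_*[\psi H_l]=0$ for all $l\in T\setminus j$. Under $w_*b$, the variable $y_v$ has density $\varphi$ and is independent of $\mathbf y_{S\setminus\{j,v\}}$, which has a positive density.

Take $\psi=\psi_1(y_v)\psi_2(\mathbf y_{S\setminus\{j,v\}})$ and vary $\psi_2$. By continuity, $\int H_l\psi_1\varphi\,dy_v=0$ everywhere, for every continuous, compactly supported $\psi_1$ with $\int\psi_1\varphi=0$. Thus $H_l$ is constant in $s_v$ for every $l\in T\setminus j$. The same is true of $H_j=s_j$. This contradicts $v\in N(T)$. □

**Lemma 3.** *If $S\ni j$ is headed in $\mathcal G$ and is not matched, then some $T\ni j$ with $|T|>|S|$ and $\bar T=\bar S$ is headed in $\hat{\mathcal G}$.*

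*Proof.* At each point, let $T(\mathbf s)=\{l:\partial\mathbf s_S/\partial\hat s_l\ne0\}$. This is the smallest $T$ with $E_S\subseteq\hat E_T(\mathbf s)$. It contains $j$ and has at least $|S|$ elements. A matched set contains $S$ if and only if it contains $T(\mathbf s)$, so $\overline{T(\mathbf s)}=\bar S$.

Let $l$ be the last element of $\bigcup_{\mathbf s}T(\mathbf s)$. The set $\Omega=\{\mathbf s:l\in T(\mathbf s)\}$ is open and nonempty.

Suppose that $|T(\mathbf s)|=|S|$ throughout $\Omega$. Then $\Omega$ is the finite disjoint union of the closed sets $\{\mathbf s:E_S=\hat E_T(\mathbf s)\}$, over $T\ni l$ with $|T|=|S|$. By connectedness, one of these sets is $\mathbb R^n$. Then $S$ is matched, a contradiction.

So there is a point $\mathbf s^0$ at which $T=T(\mathbf s^0)$ contains $l$ and has more than $|S|$ elements. Suppose that $T$ is not headed, and put $A=A_l$. By the choice of $l$, $\mathbf y_{S\setminus j}=\sigma(\hat{\mathbf s}_{A\setminus j})$ for a $C^1$ map $\sigma$. For every test function for $S$, (5) and continuity give

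$$\Delta_T\log(1+\psi\circ\sigma)=0\quad\text{everywhere}.\tag{6}$$

Let $x=H(\mathbf s^0)_{A\setminus j}$. The vectors $\partial_i\sigma(x)$, $i\in T\setminus j$, are nonzero, so some linear form $\ell$ is nonzero on all of them. Choose $x'$ near $x$ so that $x'_i-x_i$ has the sign of $\ell(\partial_i\sigma(x))$ for each such $i$. Changing one coordinate at a time shows that $\ell(\sigma(x^R))>\ell(\sigma(x))$ for every $R\neq\emptyset$.

Now take a test function that is nonzero at $\sigma(x)$ and whose support is so small that it misses all the other points $\sigma(x^R)$. This contradicts (6). □

### B.4 Proof that (a) implies (b) and (c)

For $0\le d\le n$, consider the following statement.

$(\mathrm I_d)$ For every $S\ni j$ with $|S|>d$, we have $c(S)=\hat c(S)$, and this weight is zero unless $S$ is matched.

The statement $(\mathrm I_n)$ is vacuous. Assume $(\mathrm I_d)$ with $d\ge1$. For $T\ni j$, put

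$$e(T)=\sum_{S\supseteq T,\ |S|>d}c(S)=\sum_{S\supseteq T,\ |S|>d}\hat c(S).$$

Only matched sets contribute, so $e(T)=e(\bar T)$. By (2), $e(T)=\chi(T)=\hat\chi(T)$ whenever $|T|>d$. For $S\ni j$ with $|S|=d$,

$$c(S)=\chi(S)-e(S),\qquad\hat c(S)=\hat\chi(S)-e(S).$$

If $S$ is matched, then $N(S)=S$, and Lemma 2 gives

$$c(S)\le\hat c(S).\tag{7}$$

If $S$ is not matched, then $|\bar S|>d$, so $e(S)=\chi(\bar S)\in\{0,1\}$. We claim that

$$c(S)\le0\le\hat c(S).\tag{8}$$

- Suppose that $c(S)>0$. Then $\chi(S)=1$ and $e(S)=0$. But the set $T$ of Lemma 3 gives $e(S)=e(T)=\hat\chi(T)=1$.
- Suppose that $\hat c(S)<0$. Then $\hat\chi(S)=0$ and $e(S)=1$. The set $N(S)$ has more than $d$ elements and has closure $\bar S$. So $\chi(N(S))=e(S)=1$, contrary to Lemma 2.

This proves (8).

Let $\delta_j(\lambda)=\sum_{S\ni j}(\hat c(S)-c(S))\lambda^{|S|}$. Under $(\mathrm I_d)$, its coefficients above degree $d$ vanish. By (7) and (8), its coefficient of degree $d$ is nonnegative. If that coefficient is zero, all inequalities in (7) and (8) are equalities, which gives $(\mathrm I_{d-1})$.

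Hence, for each $j\in C$, either $\delta_j$ has a positive leading coefficient, or $(\mathrm I_0)$ holds and $\delta_j=0$. Since $\kappa_{\hat{\mathcal G}}-\kappa_{\mathcal G}=\sum_{j\in C}\delta_j$, the graph $\hat{\mathcal G}$ costs at least as much as $\mathcal G$.

If it costs no more, then $(\mathrm I_0)$ holds for every $j\in C$. This gives (b) and shows that every anchored set is matched. So each $D(i)$ is matched. Since $i\in D(i)$, (c) follows. □

### B.5 Proof of the converse

Clearly (b) implies (a). Assume (c), and apply its permutation. A set is matched whenever it contains $D(i)$ for each of its unobserved members $i$. In particular, all anchored sets are matched.

**Block graphs.** Let $B_1,\dots,B_L$ be an ordered partition of $V$, with empty blocks allowed. Write $B_{<k}=\bigcup_{l<k}B_l$, and let $R_k\subseteq B_{<k}$. Suppose that $B_{<k}$, $R_k$ and $R_k\cup B_k$ are matched, and that

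$$\mathbf s_{R_k\cup B_k}\perp\mathbf s_{B_{<k}}\mid\mathbf s_{R_k}\quad\text{for all }k.\tag{9}$$

A matched set generates the same $\sigma$-algebra in both coordinate systems, so (9) also holds for $\hat{\mathbf s}$. Thus $\hat p$ is Markov to the DAG in which each $B_k$ is complete, in any order, and has $R_k$ as common parents. By telescoping, the weight function of this DAG is $\sum_k(\mathbf 1_{R_k\cup B_k}-\mathbf 1_{R_k})$, where $\mathbf 1_S$ is unit weight on $S$. It remains to construct suitable blocks.

**Chains.** Link an exposed node $u$ to $v$ if $v$ is the only node with $\mathrm{pa}(v)=\mathrm{fa}(u)$. Then $v$ is exposed, and $u\to v$ is a covered edge in the sense of Chickering [1995]. Distinct nodes have distinct families, so the links divide the exposed nodes into maximal chains.

For a chain $K$, let $P_K$ be the parent set of its first node. Then $Q_K=P_K\cup K$ is the family of its last node. Maximality shows that $Q_K$ is anchored, and that $P_K$ is anchored if it meets $C$. On sets that meet $C$,

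$$c=\sum_K(\mathbf 1_{Q_K}-\mathbf 1_{P_K}).\tag{10}$$

Every parent of a member of $K$ lies in $K$ or is a parent of its first node. So $\mathcal G$ has a topological order in which each chain is consecutive. Let $K_1,\dots,K_r$ be the chains in this order, with corresponding sets $P_k$ and $Q_k$.

**The case $\hat{\mathcal G}=\mathcal G$.** Suppose that every unexposed source is a root that $H$ leaves unchanged. Take these roots as singleton blocks without parents. Follow them by the chains, with parent sets $P_k$.

Every initial union of blocks is a union of such roots and of sets $Q_l$, so it is matched. Each $P_k$ is the intersection of $Q_k$ with such a union, so it is matched too. Condition (9) is the Markov property of $p$, and the block graph is $\mathcal G$.

**The general case.** If $P_k\subseteq C^-$, reorder $K_k$ so that its members outside $C$ come first, and refactor $p(\mathbf s_{K_k}\mid\mathbf s_{P_k})$ by the chain rule. In the resulting DAG those members are unexposed. Replace $K_k$ by $K_k\cap C$, and $P_k$ by $Q_k\cap C^-$. Now every $P_k$ and $Q_k$ is matched, and (10) still holds on sets that meet $C$.

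Put $J_0=\emptyset$ and

$$J_k=Q_1\cup\dots\cup Q_k,\qquad W_k=P_k\setminus J_{k-1}\quad(1\le k\le r),\qquad W_{r+1}=V\setminus J_r.$$

Each $W_k$ consists of unexposed nodes, so $W_k\subseteq C^-$. Use the blocks

$$W_1,\ K_1,\ W_2,\ \dots,\ K_r,\ W_{r+1}.$$

Give $K_k$ the parent set $P_k$, and give $W_k$ the parent set $J_{k-1}\cap C^-$. All sets in (9) are obtained from $V$, $C^-$ and the sets $P_l,Q_l$ by unions and intersections. Hence they are matched.

Condition (9) holds for $K_k$, because $J_{k-1}\cup W_k$ precedes $K_k$ in the topological order.

For $W_k$, consider the density of all nodes that precede $K_k$, or of all nodes if $k=r+1$. It is the product of $\prod_{l<k}p(\mathbf s_{K_l}\mid\mathbf s_{P_l})$, a function of $\mathbf s_{J_{k-1}}$, and a function of coordinates in $C^-$. Integrate out the nodes outside $J_{k-1}\cup W_k$. What remains is a function of $\mathbf s_{J_{k-1}}$ times a function of $\mathbf s_{(J_{k-1}\cap C^-)\cup W_k}$. This gives (9).

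The blocks $W_k$ contribute weight only to subsets of $C^-$. By (10), the block graph satisfies (b). This completes the proof of Theorem 1. □

*Proof of Corollary 1.* If $D(i)\subseteq A$ for all $i\in A$, then (c) makes $A$ matched after a permutation.

Otherwise, take $i\in A$ and $l\in D(i)\setminus A$. Let $H$ replace $z_i$ by $z_i+s_l$ and fix all other coordinates. This shear satisfies Assumption 1 and (c), so it is admissible. It has determinant one, and it preserves the Markov property for $\mathcal G$ if all sources are exposed. Since $ds_i=dH_i-dH_l$, any $T$ with $E_A\subseteq\hat E_T$ contains $A\cup\{l\}$. So $\mathbf z_A$ is not identifiable. □

### B.6 Proof of Proposition 1

It suffices to treat one $j\in C$. Take $w^\circ=\prod_{v\in\mathrm{ch}(j)}\rho_v$. Its bounded tilts are $w^\circ u(\theta)$, where

$$u(\theta)=e^{\theta_j}\prod_{v\in\mathrm{ch}(j)}\frac{e^{\theta_v}}{\int\rho_ve^{\theta_v}dy_v}.$$

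The map $\Phi(\theta)=u(\theta)^{\otimes2}$ is real analytic for the supremum norms. Indeed, it is composed of exponentials, bounded linear maps, products and inversions in Banach algebras of bounded functions.

We have $w_t=\rho_j(t)\,w^\circ u(\theta^f(t))$, where

$$\theta_v^f(t)=f_v(t,\cdot)\quad(v\in\mathrm{ch}(j)),\qquad\theta_j^f(t)=f_j(t,\cdot)-\log Z^f,\qquad Z^f=\int\rho_je^{f_j}ds_j.$$

Choose a countable set $\Theta$ of tuples of smooth, compactly supported functions such that every bounded continuous tuple is a bounded pointwise limit of members of $\Theta$. For $\theta\in\Theta$ and $N\ge1$, let

$$\mathcal U_{\theta,N}=\big\{f:\ \mathrm{dist}\big(\Phi(\theta),\ \mathrm{span}\{\Phi(\theta^f(t)):t\in\mathbb R\}\big)<1/N\big\}.$$

This set is open, because finitely many values of $t$ witness the inequality.

**Density.** Fix $f$ and an order $R$. Using a cutoff of width $\eta$, replace each $f_v$, $v\in\{j\}\cup\mathrm{ch}(j)$, near $t=0$ by its Taylor polynomial of degree $R$ in $t$. The change is $O(\eta)$ in $C^R$ norm. We may thus assume that $\theta^f(t)$ equals a polynomial $P(t)$ near zero.

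Let $\beta(t)$ be smooth and compactly supported, nonzero for small $t\ne0$, and vanishing to infinite order at zero. Put $\tau=\theta-P(0)$, whose components lie in $C_b^\infty$, and set

$$f'_v=f_v+\varepsilon\beta(t)\tau_v\qquad(v\in\{j\}\cup\mathrm{ch}(j)).$$

For small $t$,

$$\theta^{f'}(t)=P(t)+\varepsilon\beta(t)\tau+\gamma_\varepsilon.$$

Here $\gamma_\varepsilon$ has $j$th component $\log(Z^f/Z^{f'})$ and no other nonzero component. It tends to zero uniformly as $\varepsilon\to0$.

Let $\Lambda$ be a bounded linear functional that annihilates all $\Phi(\theta^{f'}(t))$. The function

$$\Psi(t,\xi)=\Lambda\Phi\big(P(t)+\xi\tau+\gamma_\varepsilon\big)$$

is real analytic on $\mathbb R^2$ and vanishes at $(t,\varepsilon\beta(t))$ for small $t$.

Suppose that $\Psi\not\equiv0$. Near the origin, write $\Psi=\xi^k\Psi_1$ with $\Psi_1(\cdot,0)\not\equiv0$. Then $\Psi_1(t,\varepsilon\beta(t))=0$ for small $t\neq0$, so $\Psi_1(t,0)=O(|\beta(t)|)$. A nonzero analytic function cannot vanish to infinite order, so this is a contradiction.

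Hence $\Psi(0,1)=\Lambda\Phi(\theta+\gamma_\varepsilon)=0$. By the Hahn–Banach theorem, $\Phi(\theta+\gamma_\varepsilon)$ lies in the closed span of the functions $\Phi(\theta^{f'}(t))$. So $f'\in\mathcal U_{\theta,N}$ for all small $\varepsilon>0$, which proves density.

**Conclusion.** By Baire's theorem, $\bigcap_{\theta,N}\mathcal U_{\theta,N}$ is a dense $G_\delta$. Let $f$ belong to it, and let $\mu_1,\mu_2$ satisfy the hypothesis of Assumption 2.

The finite signed measure $(w^\circ)^{\otimes2}\mu_1-(w^\circ)^{\otimes2}\mu_2$ annihilates $\Phi(\theta^f(t))$ for almost every $t$, and hence for every $t$ by continuity. It therefore annihilates $\Phi(\theta)$ for all $\theta\in\Theta$. Dominated convergence extends this to every bounded continuous $\theta$. □

### B.7 Proof of Proposition 2

Choose a smooth partition of unity $(\alpha_e)$ with $\alpha_e(t_e)=1$, and set $p(z_2\mid z_1,o)=\sum_e\alpha_e(o)k_e(z_2\mid z_1)$. Write $q_e(z_1,z_2)=p(z_1)k_e(z_2\mid z_1)$.

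By the independence hypothesis, there are linearly independent $\beta_0,\dots,\beta_M\in C_c^\infty(\mathbb R)$ such that the matrix $\big(\int\beta_i\,q_e(a_0,\cdot)\big)_{1\le e,i\le M}$ is invertible. Define

$$\Gamma_e(a,\xi)=\int_{\mathbb R}\int_a^{a+\sum_{i=0}^M\xi_i\beta_i(z_2)}q_e(z_1,z_2)\,dz_1\,dz_2.$$

Then $\Gamma(a,0)=0$, and the derivative of $\Gamma$ in $(\xi_1,\dots,\xi_M)$ at $(a_0,0)$ is that matrix. The implicit function theorem solves $\Gamma=0$ locally by smooth functions $\xi_i(a,\xi_0)$ with $\xi_i(a,0)=0$.

Take $\xi_0=\varepsilon\zeta(a)$, where $\zeta$ is a bump supported near $a_0$ with $\zeta(a_0)=1$. Put $u(a,z_2)=\sum_i\xi_i\beta_i(z_2)$, extended by zero. This function is smooth and compactly supported, and $|\partial_au|<1/2$ for small $\varepsilon$. Define $h$ by

$$z_1=a+u(a,z_2),\qquad\hat z_1=a,\qquad\hat z_2=\int_0^{z_2}\big(1+\partial_au(a,r)\big)\,dr.$$

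The maps $(a,z_2)\mapsto\mathbf z$ and $(a,z_2)\mapsto\hat{\mathbf z}$ are diffeomorphisms of $\mathbb R^2$ with the same Jacobian determinant $1+\partial_au$. So $h$ preserves volume.

Under each $q_e$,

$$\Pr(\hat z_1\le a)=\Pr(z_1\le a)+\Gamma_e=\Pr(z_1\le a).$$

Thus $\hat z_1\perp o$, and $\hat p$ is Markov to $\mathcal G$.

Finally, $u(a_0,\cdot)$ is nonzero and compactly supported, so $z_1$ varies along the curve $\hat z_1=a_0$. Hence $\hat z_1$ is not a function of $z_1$ alone. Neither is $\hat z_2$, which equals $z_2$ when $z_1$ is far from $a_0$. □
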